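# A Critical Price of Effort for the Separation of Density Estimation and Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Density feedback for robotic swarms is usually designed in two stages: a filter estimates the density, and a controller uses the estimate as if it were exact. We study when this separation is optimal for a finite swarm. The model has $N$ diffusing robots on a $d$-dimensional torus and a smooth positive target density. The measurement is a noisy, band-limited kernel estimate of the weighted density error, with bandwidth $h\to0$ and a fixed signal-to-noise ratio. First, let $Nh^d\gg\log N$. We prove that no output feedback that tracks the target can bring the normalized long-run estimation error below an explicit Kalman value by more than $O(\mathrm{Pe}^2)+o(1)$, where $\mathrm{Pe}$ is the Péclet number of the feedback. Next, let $h$ decay at least polynomially, with $Nh^{d+2}\to\infty$. We prove that there is a critical price of control effort, of order $1/(Nh^d)$. Above it, the optimal long-run cost is asymptotically given by an explicit linear-quadratic-Gaussian formula, and is approached by one linear filter followed by a saturated regulator. Below it, the lower limit of the optimal cost is strictly smaller, and for small normalized prices the cost has the order of the square root of the price. The lower bounds rest on a balance law for the total correlation of the posterior, from which the control cancels exactly.

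## I. Introduction

Large groups of simple robots are more easily steered through their spatial density than one by one. The density has to be estimated, however, and the motion commanded from an estimate changes the estimation problem that follows.

Feedback laws that stabilize the Fokker–Planck equation of a swarm were proposed in [1], [2]. Zheng, Han and Lin [3] connected such a law to Kalman filters driven by kernel density estimates (KDE). They asked how estimation affects control, and whether the quality of estimation depends on the controller. Their answer is an input-to-state stability theorem for the mean-field model, under assumed bounds on the Riccati operators. Later work includes robustness estimates for perturbed density feedback [4], [5]. Kalise, Moschen and Pavliotis [6] prove that a finite swarm can be locally stabilized, down to the sampling error, for exponentially long times. These results certify particular designs. They do not say how well the best design performs.

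For linear Gaussian systems, the separation theorem [7] settles that question, and spatially invariant problems split into Fourier modes [8]. In nonlinear systems the control can change the accuracy of the filter, which is called the dual effect [9]. The work closest to ours is Palmer's [10]. For agents with a fixed finite state space and a finite horizon, it identifies the $1/N$ correction to the optimal cost with a linear-quadratic-Gaussian (LQG) problem for the fluctuations. A swarm in continuous space is different. The number of observed modes diverges, and the velocity field can act on scales that the sensor does not resolve. We will see that the LQG approximation can then fail at leading order.

We obtain three results for the model of Section III, in which $n=Nh^d$ is the number of robots per resolution cell. First, we give two feedback laws. One is a separated design that approaches the LQG cost when $Nh^{d+2}\to\infty$. The other confines the robots to cells that the sensor cannot see. Second, when $n\gg\log N$, we bound the error of the exact nonlinear filter under every output feedback that tracks the target. Third, under the bandwidth condition (A) below, we show that the LQG cost is asymptotically optimal when the price of effort exceeds $\nu_c/n$, and is not when the price is $\nu/n$ with $\nu<\nu_c$. Here $0<\nu_c<\infty$.

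The proofs use three known tools. These are the entropy formula for nonlinear filters [11], [12], the Bayesian Cramér–Rao argument [13], and the fact, central to stochastic localization [14], that third moments drive the martingale part of a posterior covariance. The new step combines them into an estimate that holds the posterior covariance near the Kalman covariance, uniformly in the number of modes.

Section II collects preliminaries, and Section III formulates the problems. Section IV treats control, estimation and their interconnection in turn. Section V concludes.

## II. Preliminaries

### A. Notations

For $0<h\le1$, let $\Omega=(\mathbb R/h^{-1}\mathbb Z)^d$, with volume $|\Omega|=h^{-d}$ and frequencies $k\in2\pi h\mathbb Z^d$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and pairing of $L^2(\Omega)$, and $\|\phi\|_j=\|(1-\Delta)^{j/2}\phi\|$. An even integer $m>d$ is fixed.

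Let $\mathcal H_R$ be the space of real trigonometric polynomials with $|k|\le R$, and let $\chi_R$ be the projection onto it. A real even function $f(k)$ is identified with its Fourier multiplier, and
$$[f]:=|\Omega|^{-1}\sum_{|k|\le1}f(k).$$
For $\phi\in\mathcal H_2$, and for an operator $B$ on $\mathcal H_1$ with kernel $B(x,y)$, the Cauchy–Schwarz inequality gives
$$\|\phi\|_{L^\infty}+\|\phi\|_m\le C\|\phi\|,\qquad \int_\Omega|B(x,x)|^2dx\le C\|B\|_{\rm HS}^2.\tag{1}$$
Unless stated otherwise, constants depend only on $d$ and on the target $p_*$ and kernel $K$ introduced below.

The long-run mean of a process per unit volume is
$$\mathbb MF:=\lim_{t\to\infty}\frac1{t|\Omega|}\int_0^t\mathbb EF_\tau\,d\tau.\tag{2}$$
The limit is taken along an arbitrary free ultrafilter on $\mathbb N$. Our constants and controllers do not depend on this choice. Hence the bounds on costs hold for both lower and upper limits in time. We often use the fact that the drift of a bounded Itô process with bounded coefficients has long-run mean zero.

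### B. Nonlinear filters

Let $X$ be a diffusion on a torus with generator $\mathcal L=\Delta+\mathbf b_t\cdot\nabla$ and a smooth positive initial density. Let $dZ=H(X)dt+dW$, where $H$ is smooth and finite-dimensional and $W$ is a standard Wiener process independent of the signal noise and initial state. The drift may depend causally on $Z$. It is smooth in space, with each derivative bounded.

Write $\hat{\mathbb E}$ for conditional expectation given $Z_{[0,t]}$, and $\tilde F=F-\hat{\mathbb E}F$. The innovation $dI=dZ-\hat{\mathbb E}H\,dt$ is a Wiener process. The posterior has a smooth positive density satisfying the Kushner–Stratonovich equation [15]
$$d\pi=\mathcal L^*\pi\,dt+\pi\langle\tilde H,dI\rangle.\tag{3}$$
Consequently, for smooth $F$,
$$d\hat{\mathbb E}F=\hat{\mathbb E}[\mathcal LF]dt+\langle\hat{\mathbb E}[\tilde F\tilde H],dI\rangle,\tag{4}$$
$$d\hat{\mathbb E}\tilde F^2=\Big(2\hat{\mathbb E}[\tilde F\mathcal LF]+2\hat{\mathbb E}|\nabla F|^2-\|\hat{\mathbb E}[\tilde F\tilde H]\|^2\Big)dt+\langle\hat{\mathbb E}[\tilde F^2\tilde H],dI\rangle.\tag{5}$$

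### C. A scalar LQG problem

For $\lambda,r>0$, consider
$$dx=(-\lambda x+\sqrt\lambda\,u)dt+\sqrt{2\lambda}\,dB,\qquad dy=cx\,dt+dW,$$
with running cost $c^2x^2+ru^2$. Let $s\in(0,1]$ and $\Pi\ge0$ solve the Riccati equations
$$2\lambda(1-s)=c^2s^2,\qquad 2\lambda\Pi+\lambda\Pi^2/r=c^2.\tag{6}$$
Put $\omega=\lambda+c^2s$, $\omega_c=\lambda(1+\Pi/r)$ and $\Sigma=c^2s^2/(2\omega_c)$. In the stationary optimal loop [7], the error and the estimate are uncorrelated, with variances $s$ and $\Sigma$. From (6),
$$(c^2+\lambda\Pi^2/r)\Sigma=\Pi c^2s^2,\qquad \lambda\Pi^2\le rc^2,\qquad \Pi\Sigma\le r.\tag{7}$$
The optimal cost is therefore $c^2s+\Pi c^2s^2$.

## III. Problem formulation

Let $p_*$ be a smooth positive probability density on the unit torus. Each of $N\ge3$ robots has diffusivity $\sigma$. As in [3], its velocity is $\sigma\nabla\log p_*$ plus a feedback term.

We measure length in units of the sensor bandwidth $h$, and time in units of $h^2/\sigma$. Set
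$$q(x)=p_*(hx),\qquad b=\nabla\log q,\qquad n=Nh^d,\qquad\varepsilon=n^{-1/2}.$$
The robots then move on $\Omega$ according to
$$dX^i=(b+v^i_t)(X^i)dt+\sqrt2\,dB^i,\qquad i=1,\dots,N,\tag{8}$$
from an arbitrary smooth positive joint density. Define the normalized density error and the relative density by
$$\xi=\frac{\sum_i\delta_{X^i}-nq}{\sqrt{nq}},\qquad \rho=\varepsilon^2q^{-1}\sum_i\delta_{X^i}=1+\varepsilon q^{-1/2}\xi.\tag{9}$$

Fix an even Schwartz function $K\ge0$ with $K(0)>0$, whose Fourier transform $c$ is supported in the unit ball. The measurement is
$$dY=c\xi\,dt+dW,\tag{10}$$
where $c\xi=K*\xi$ and $W$ is an independent standard Wiener process in $\mathcal H_1$.

A *strategy* is a family of fields $v^i_t(x)$ that are progressively measurable functionals of $Y$ and smooth in $x$. The fields and each spatial derivative are bounded, by constants that may depend arbitrarily on the strategy. The closed loop is defined in the usual way by Girsanov's theorem. A strategy is *broadcast* if $v^i$ does not depend on $i$. Our lower bounds hold for all strategies, and our designs are broadcast.

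The tracking error, estimation error and effort are
$$\mathcal T=\mathbb M\|c\xi\|^2,\qquad \mathcal E=\mathbb M\big\|c\xi-\mathbb E[c\xi\mid Y_{[0,t]}]\big\|^2,\qquad \mathrm{Pe}^2=\varepsilon^2\mathbb M\sum_i|v^i(X^i)|^2.\tag{11}$$
In the original units, $\mathrm{Pe}$ is $h/\sigma$ times the root-mean-square feedback speed of a robot. For a price $r>0$, the cost is
$$J_r=\mathcal T+rn\,\mathrm{Pe}^2,$$
and $J_N^*(r)$ is its infimum over all strategies.

**Remark 1.** In the original units, $\mathcal T/n$ is the mean squared $L^2$ norm of the smoothed function $(p^N-p_*)/\sqrt{p_*}$, where $p^N$ is the empirical measure. This is a smoothed form of the Lyapunov function in [3]. For a uniform target, (10) is an ordinary KDE in white noise. The normalization makes the sensor noise over one diffusion time comparable to the sampling noise, and the amplitude of $K$ sets their ratio.

Let $D=\nabla-b/2$ and $A=D^*D=-\Delta+U$, where $U=\Delta\sqrt q/\sqrt q$. Then $b=O(h)$ and $U=O(h^2)$, and the same bounds hold for their derivatives. For $F=\langle\phi,\xi\rangle$, direct differentiation gives
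$$\mathcal LF=\varepsilon\sum_i\big(q^{-1/2}(-A\phi+v^i\cdot D\phi)\big)(X^i),\qquad|\nabla F|^2=\int|D\phi|^2d\rho.\tag{12}$$
For a broadcast field $v=\varepsilon q^{-1/2}u$, this is the controlled Dean equation [16]
$$d\xi=\big(-A\xi+D^*u+D^*(\varepsilon q^{-1/2}u\xi)\big)dt+dM,\tag{13}$$
where $\langle\phi,M\rangle$ has quadratic variation rate $2\int|D\phi|^2d\rho$.

Put $K_1=K/c(0)$. We have $\rho(\Omega)-|\Omega|=\varepsilon\langle\xi,q^{-1/2}\rangle$ and $K_1*q^{-1/2}-q^{-1/2}=O(h)$. Since $\varepsilon\xi$ has total variation at most $C|\Omega|$, it follows that
$$\mathbb M\rho(\Omega)=1+O(h+\varepsilon\sqrt{\mathcal T}).\tag{14}$$

Formally linearizing (13) gives the problem of Section II-C in each mode, with $\lambda=|k|^2$ and $c=c(k)$. This suggests the benchmarks
$$E_0=\int c^2s\,\frac{dk}{(2\pi)^d}>0,\qquad J_0(r)=E_0+\int\Pi c^2s^2\,\frac{dk}{(2\pi)^d}.\tag{15}$$
The function $J_0$ is continuous on $[0,\infty)$, with $J_0(0)=E_0$.

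**Problem 1 (Density control).** Design strategies that attain or improve on $J_0(r)$ in the finite swarm.

**Problem 2 (Density estimation).** Determine how far a strategy can move $\mathcal E$ from $E_0$.

**Problem 3 (Feedback interconnection).** Determine the prices for which $J_0(r)$ is the asymptotically optimal cost.

For Problem 3, we assume that $h=h_N$ satisfies, for some $a_0>0$,
$$h\le N^{-a_0},\qquad Nh^{d+2}\to\infty.\tag{A}$$
The second condition is the usual one for consistency of the gradient of a KDE. The standard bandwidth $h=N^{-1/(d+4)}$ satisfies (A).

## IV. Main results

### A. Density feedback laws

The first design is separated. Fix $r>0$, $\kappa\in(0,1)$ and $L>0$, and let $\lambda=|k|^2$. Let $\chi$ be the projection onto the band $\kappa\le|k|\le1$. Let $0\le\psi\le1$ be a smooth even multiplier that equals one on this band and is supported in $\kappa/2\le|k|\le2$. Let $\mathrm{sat}$ be the pointwise projection onto the ball of radius $L$ in $\mathbb R^d$. We use
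$$d\eta=(\Delta\eta-\chi\nabla\cdot u)dt+\chi cs\,(dY-c\eta\,dt),\qquad\eta_0=0,\tag{16}$$
$$u=\psi\,\mathrm{sat}(-r^{-1}\nabla\Pi\eta),\qquad v=\varepsilon q^{-1/2}u.\tag{17}$$

**Theorem 1 (Separated design).** Let $h\to0$ and $Nh^{d+2}\to\infty$. For every $r,\epsilon_0>0$ there are $\kappa$ and $L$ for which (16)–(17) gives
$$\limsup_{N\to\infty}J_r\le J_0(r)+\epsilon_0.$$

*Proof.* In this proof $C$ may depend on $r$ and $\kappa$, and $C'$ may also depend on $L$. The field $u$ and its derivatives up to order $m+1$ are bounded by $C'$. The hypothesis says that $\varepsilon/h\to0$.

*Step 1: an a priori bound.* Conservation of mass gives $\xi\perp\sqrt q$. For $g\perp\sqrt q$, the spectral gap and elliptic regularity on the unit torus give, after scaling,
$$\|A^{1/2}g\|\ge C^{-1}h\|g\|,\qquad\|\nabla^jDg\|\le C_j\|A^{(j+1)/2}g\|.\tag{18}$$
For $h\le\ell\le1$, put $w=(1+A/\ell^2)^{-m/2}$. After rescaling by $\ell$, the potential has uniformly bounded derivatives. Hence $\|w\phi\|$ is uniformly equivalent to $\|(1-\Delta/\ell^2)^{-m/2}\phi\|$.

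Let $(a_j,\varphi_j)$ be the eigenpairs of $A$ with $a_j>0$. Solving (13) mode by mode gives
$$\mathbb M\|w\xi\|^2\le C\,\mathbb M\Big(\|wA^{-1}D^*u\|^2+\|wA^{-1}D^*(\varepsilon q^{-1/2}u\xi)\|^2+\int\sum_j\frac{w(a_j)^2}{a_j}|D\varphi_j|^2d\rho\Big).$$
We bound the three terms in order.

Since $u$ has no frequencies below $\kappa/2$, we have $|\langle u,Dg\rangle|\le C\|u\|\|\Delta Dg\|$. By (18), $\|A^{-3/2}D^*u\|\le C\|u\|$. Since $\|wA^{1/2}\|\le\ell$, the first term contributes at most $C'\ell^2$.

Again by (18), $\|DA^{-1}wg\|_m\le Ch^{-1}\|g\|$. By duality, the second term contributes at most $C'(\varepsilon/h)^2\mathbb M\|\xi\|_{-m}^2$.

If $g$ has $A$-spectrum in $(R^2/4,R^2]$, then (18) and the Sobolev inequality at scale $1/R$ give $\|Dg\|_{L^\infty}\le CR^{1+d/2}\|g\|$. Thus these modes contribute at most $CR^d$ to $\sum_j a_j^{-1}|D\varphi_j(x)|^2$. Summing over dyadic $R$ and using $\rho(\Omega)\le C|\Omega|$ bounds the third contribution by $C\ell^d$.

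Take $\ell=1$ and absorb the second term. Then take any fixed $\ell\in(0,\kappa/2)$. For large $N$ we obtain
$$\mathbb M\|\xi\|_{-m}^2\le C',\qquad\mathbb M\|\chi_\ell\xi\|^2\le C'\ell+o(1).\tag{19}$$
In particular, $\mathbb M\rho(\Omega)\to1$, and (13) becomes
$$d\chi_1\xi=\chi_1(\Delta\xi-\nabla\cdot u)dt+Fdt+\chi_1dM,\qquad\mathbb M\|F\|^2=o(1).\tag{20}$$

*Step 2: a linear reference loop.* Starting from zero, define
$$de^0=-\omega e^0dt+\chi(dM-cs\,dW),\qquad dz=-\omega_cz\,dt+\chi cs(ce^0dt+dW),$$
and put $u^0=-r^{-1}\nabla\Pi z$. These processes are stochastic integrals, against $M$ and $W$, of multipliers that decay exponentially in time.

For an even multiplier $f$ on $\mathcal H_1$, the total quadratic variation rate of $fM$ is $2[(\lambda+O(h^2))f^2]\rho(\Omega)$. The martingales $M$ and $W$ are orthogonal. Itô's isometry therefore gives asymptotically the same second moments as in Section II-C, and
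$$\mathbb M\big(\|c(e^0+z)\|^2+r\|u^0\|^2\big)\le J_0(r)+o(1).\tag{21}$$

Let $G_\tau(x-y)$ be the kernel against $dM_{t-\tau}(y)$ in $u^0_t(x)$. Then $\Phi_\tau=|G_\tau|^2+|\nabla G_\tau|^2$ lies in $\mathcal H_2$, and $\|\Phi_\tau\|_{L^1}\le Ce^{-\tau/C}$. The Burkholder–Davis–Gundy and Young inequalities give
$$\mathbb M\int|u^0|^4dx\le C+C\,\mathbb M\Big\|\int_0^t\Phi_\tau*\rho_{t-\tau}\,d\tau\Big\|^2\le C+C\,\mathbb M\|\chi_2\rho\|^2\le C+o(1).$$
Hence $\mathbb M\|u^0-\mathrm{sat}\,u^0\|^2\le CL^{-2}+o(1)$.

*Step 3: comparison.* Let $e^1=\chi\xi-\eta$. By (16), (20) and $\omega\ge\kappa^2$, we have $\mathbb M\|e^1-e^0\|^2=o(1)$. Put $y=\eta-z$ and $u^1=-r^{-1}\nabla\Pi\eta$. Then
$$\dot y=-\lambda y-\chi\nabla\cdot(\mathrm{sat}\,u^1-u^0)+c^2s(e^1-e^0).$$
Now $\nabla\Pi y=-r(u^1-u^0)$, and $\mathrm{sat}$ is monotone. Therefore
$$\tfrac12\tfrac d{dt}\langle y,\Pi y\rangle\le-\kappa^2\langle y,\Pi y\rangle+C\|\Pi y\|\big(\|\mathrm{sat}\,u^0-u^0\|+\|e^1-e^0\|\big).$$
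On the band, $\Pi\le C$ and $c^2\le C\Pi$. Also $u-u^0=\psi(\mathrm{sat}\,u^1-u^0)$. It follows that
$$\mathbb M\big(\|cy\|^2+\|u-u^0\|^2\big)\le CL^{-2}+o(1).\tag{22}$$

On the frequencies $\ell<|k|<\kappa$ we have $u^0=0$. By (20) and (22), they contribute at most $C_*\kappa^d+CL^{-2}+o(1)$ to $\mathcal T$. Here $C_*$ depends only on $d$ and $K$, and $C$ is independent of $\ell$ because $u$ has no frequencies below $\kappa/2$. Finally, (19) gives
$$n\,\mathrm{Pe}^2=\mathbb M\int|u|^2d\rho=\mathbb M\|u\|^2+o(1).$$
Combine these bounds with (19), (21) and (22). Let $N\to\infty$, $\ell\to0$, $L\to\infty$ and $\kappa\to0$, in that order. ∎

**Remark 2.** The Riccati equations in [3] have no process noise. Equation (6) includes the noise $2\lambda$ generated by the finite swarm, and this produces the positive error $E_0$. No separate gradient filter is used.

The second design works below the resolution of the sensor.

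**Theorem 2 (Confinement).** Let $h\le N^{-a_0}$ and $n\to\infty$. For each $\vartheta\in(0,1]$ and all large $N$, some broadcast strategy satisfies
$$\mathcal E\le\mathcal T\le C\vartheta^2,\qquad\mathrm{Pe}^2\le C\vartheta^{-2},$$
with $C$ independent of $\vartheta$.

*Proof.* Tile $\Omega$ by cubes $B$ of side $a\in[\vartheta/2,\vartheta]$. For $0\le\ell\le1$, set
$$w=\prod_{j=1}^d2\sin^2\frac{\pi x_j}a,\qquad\phi_\ell(y)=\log\Big(\sin^2\frac{\pi y}a+\ell\Big),\qquad v_\ell=\nabla\sum_j\phi_\ell(x_j).$$

*Step 1: closed cells.* Under the singular field $v_0$, a robot has drift $\nabla\log(qw)$. Near a face, its distance to that face is a three-dimensional Bessel process, up to a bounded drift and a constant time change. So the robot never leaves its open cell $B$. It is ergodic there, with invariant density $\pi_B\propto qw$.

Given the occupation numbers $(n_B)$, the time average of $c\xi$ converges to
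$$\mu=c\Big(\varepsilon q^{-1/2}\sum_Bn_B\pi_B-\sqrt{nq}\Big).$$
The robots are independent, and $x\mapsto q(x)^{-1/2}c\delta_x$ is uniformly Lipschitz into $L^2$. Hence the time average of $\|c\xi\|^2$ converges to at most $\|\mu\|^2+C\vartheta^2|\Omega|$.

The trigonometric polynomial $w-1$ has only frequencies of size at least $2\pi$. Since $p_*$ is smooth, $\int q(w-1)$ and $\|c(\sqrt q(w-1))\|$ are $O(h^j)$ for every $j$, and hence $o(1/N)$. We can therefore choose nonnegative integers $n_B$, with sum $N$, such that $|n_B-n\int_Bqw|\le2$. For these occupation numbers,
$$\|\mu\|^2/|\Omega|\le C\vartheta^{-2d}/n+o(1)<\vartheta^2/4.$$

*Step 2: finding good occupation numbers.* Fix $N$, and repeat the following cycle.

1. Apply $v=0$ for one unit of time.
2. Apply $v_\ell$ for a time $t_1$. Accept if the increment of $Y$ over this interval has norm at most $t_1\vartheta|\Omega|^{1/2}$.
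3. After acceptance, keep applying $v_\ell$ for a time $t_2$.

Let $\tau$ be the length of a cycle and $Z$ the integral of $\|c\xi\|^2$ over it. All expectations below are conditional on the past of the cycle. After the first phase, the configuration has a density between $C_N^{-1}$ and $C_N$. By dominated convergence, the following limits are therefore uniform in that past.

First take $\ell=0$. As $t_1\to\infty$, the increment of $Y$ divided by $t_1$ converges in probability to $\mu$. By Step 1, the acceptance probability is eventually at least some $p_N>0$. The probability of accepting when $\|\mu\|>\vartheta|\Omega|^{1/2}$ tends to zero. Since $\|c\xi\|$ is bounded, choosing $t_1$ and then $t_2$ large gives
$$\mathbb EZ\le C\vartheta^2|\Omega|\,\mathbb E\tau,\qquad\mathbb E\tau\ge p_Nt_2/2.\tag{23}$$

Paths driven by $v_0$ stay in compact subsets of their open cells on finite time intervals. On these sets $v_\ell\to v_0$ in $C^1$, so the paths converge as $\ell\to0$. The test statistic has no atom at the threshold. Thus (23) also holds for some $\ell>0$, with a doubled constant $C$. This strategy is admissible.

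*Step 3: effort.* Under $v_\ell$, the generator of one robot satisfies
$$\mathcal L\phi_\ell(x_j)=\frac{2(\pi/a)^2\cos(2\pi x_j/a)}{\sin^2(\pi x_j/a)+\ell}+b_j\phi_\ell'\ \ge\ \tfrac14(\phi_\ell')^2-Ca^{-2}.$$
Moreover, $\phi_0\le\phi_\ell\le\log2$, and $\phi_0$ is integrable. Itô's formula bounds the expected integral of $|v|^2$ for one robot over a cycle by $Ca^{-2}\mathbb E\tau+C_N'$, where $C_N'$ does not depend on $\ell$ or $t_2$. By (23), the last term is absorbed if $t_2$ was chosen large enough.

The cycles have bounded costs and lengths in $[1,1+t_1+t_2]$. Summing the conditional inequalities over the cycles begun before time $t$, and letting $t\to\infty$, proves both bounds. ∎

**Remark 3.** The search for good occupation numbers can take exponentially long. Theorem 2 concerns long-run performance only.

### B. Density estimation under arbitrary feedback

For any strategy, put
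$$\alpha=h+\Big(\frac{\log N}n\Big)^{1/3}+\Big(\frac{\mathcal T}n\Big)^{1/2},\qquad\beta=\alpha+\mathrm{Pe}^2.$$
Thus $\alpha$ is small when $h$ is small, $n\gg\log N$, and the swarm tracks the target in the unnormalized sense of Remark 1.

**Theorem 3 (Size of the dual effect).** There are $\alpha_0,C>0$ such that every strategy with $\alpha\le\alpha_0$ satisfies
$$E_0-C(\mathrm{Pe}^2+\alpha)\le\mathcal E\le E_0+C(\mathrm{Pe}+\alpha),\tag{24}$$
$$\mathcal E\ge\frac1{C(1+\mathrm{Pe}^2)}-C\alpha.\tag{25}$$

The proof needs some notation and four lemmas. From now on we evaluate (6) at $\lambda=|k|^2+h^2$, which avoids a special case at $k=0$. The benchmarks (15) are unchanged. The function $c^2s=\sqrt\lambda\sqrt{\lambda+2c^2}-\lambda$ is Lipschitz in $(k,h)$, so $[c^2s]=E_0+O(h)$. With $\theta=1/s-1$, equation (6) gives
$$2\lambda\theta=c^2s,\qquad2\lambda\theta^2=c^2(1-s),\qquad2\omega\theta=c^2(2-s).\tag{26}$$
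Quotients by $c$ or $\theta$ are set to zero where $c=0$.

We give the estimator an extra weak measurement, which the controller does not use:
$$dY'=\gamma\chi_2(q^{-1/2}\xi)dt+dW',\qquad\gamma=(\log N/n)^{1/6}.$$
Here $W'$ is an independent standard Wiener process in $\mathcal H_2$. Apply Section II-B with $Z=(Y,Y')$. Put $\hat\xi=\hat{\mathbb E}\xi$, $\hat\rho=\hat{\mathbb E}\rho$ and $e=\xi-\hat\xi$. Then $\tilde H=(ce,e')$, where $e'=\gamma\chi_2(q^{-1/2}e)$.

Let $P$ be the conditional covariance of $\chi_1e$, and let $Q=P-s$. Let $P'$ be the conditional cross-covariance of $\chi_1e$ with $e'$. More information can only reduce the error, so
$$\mathcal E':=\mathbb M\|ce\|^2=\mathbb M\operatorname{tr}(c^2P)\le\mathcal E.$$

Let $\pi^i$ be the marginals of the posterior $\pi$. At the true configuration, define
$$S^i=\nabla\log\frac{\pi^i}q,\qquad T^i=\nabla_i\log\frac\pi{\prod_j\pi^j},\qquad G^i=(g^i,g'^i)=\hat{\mathbb E}[\tilde H\mid X^i].$$
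Finally, let $\mathcal I=\mathbb M\sum_i|T^i|^2$ and $\mathcal G=\mathbb M\sum_i\|g^i\|^2$.

**Lemma 1 (Total correlation).** We have
$$2\mathcal I+\mathcal G\le\mathcal E'+C\gamma^2,\qquad\mathcal E'\le C,\qquad\varepsilon^2\mathbb M\sum_i|S^i|^2\le\mathrm{Pe}^2+C\varepsilon^2.$$

*Proof.* Integrating (3) over the other robots gives an equation of the same form for $\pi^i$, with $G^i$ in place of $\tilde H$. By Itô's formula and integration by parts, $\int\pi^i\log(\pi^i/q)$ has drift
$$\hat{\mathbb E}\big[-|S^i|^2+v^i\cdot S^i+\tfrac12\|G^i\|^2\big].\tag{27}$$
Likewise, $\int\pi\log(\pi/q^{\otimes N})$ has drift
$$\hat{\mathbb E}\Big[\sum_i\big(-|S^i+T^i|^2+v^i\cdot(S^i+T^i)\big)+\tfrac12\|\tilde H\|^2\Big].$$
Since $\hat{\mathbb E}[T^i\mid X^i]=0$, the control cancels in the difference. Thus the total correlation $\int\pi\log(\pi/\prod_i\pi^i)$ has drift
$$\hat{\mathbb E}\Big[\tfrac12\|\tilde H\|^2-\sum_i|T^i|^2-\tfrac12\sum_i\|G^i\|^2\Big].$$
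The total correlation is nonnegative and initially finite, and $\tilde H$ is bounded. Stopping the local martingale and using monotone convergence gives
$$2\mathcal I+\mathbb M\sum_i\|G^i\|^2\le\mathbb M\|\tilde H\|^2.\tag{28}$$

Up to a constant, $H=\sum_i\mathsf h(X^i)$, where the two components of $\mathsf h$ have norms at most $C\varepsilon$ and $C\gamma\varepsilon$. Hence
$$\hat{\mathbb E}\|\tilde H\|^2=\sum_i\hat{\mathbb E}\langle\mathsf h(X^i),G^i\rangle.$$
Since $N\varepsilon^2=|\Omega|$, the Cauchy–Schwarz inequality and (28) give $\mathbb M\|\tilde H\|^2\le C$. The same identity for the second component gives $\mathbb M\|e'\|^2\le\mathbb M\sum_i\|g'^i\|^2+C\gamma^2$. These bounds prove the first two claims.

The third claim follows by the same stopping argument from (27), because $\int\pi^i\log(\pi^i/q)$ is bounded below. ∎

**Lemma 2 (Unresolved scales).** If $h$ is small enough, then
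$$\mathbb M\|\hat\rho-1\|_{-m}^2\le C\big(\mathrm{Pe}^2+\varepsilon^2(1+\mathcal T)\big)\le C\beta.$$

*Proof.* Choose a probability density $\zeta$ with $\zeta\le C_0K_1$ and with Fourier transform at least $C^{-1}(1+|k|^2)^{-m/2}$. For example, multiply the Bessel kernel of order $m$ by $\phi*\phi$, where $\phi\ge0$ is an even bump of small support, and normalize.

Let $w=\zeta*\hat\rho$ and $F=\|K_1*\hat\rho-1\|$. Then $\|(w-C_0)_+\|\le C_0F$ and $\|K_1*w-1\|\le F$. Convexity of the Fisher information gives
$$\|\nabla\min(w,C_0)\|^2\le C_0\int\frac{|\nabla\hat\rho|^2}{\hat\rho}\le C\varepsilon^2\sum_i\hat{\mathbb E}|S^i|^2.$$
Apply $\|f-K_1*f\|\le C\|\nabla f\|$ to $f=\min(w,C_0)$. We obtain
$$\|\hat\rho-1\|_{-m}^2\le C\|w-1\|^2\le CF^2+C\varepsilon^2\sum_i\hat{\mathbb E}|S^i|^2.$$

The kernel $K(x-y)(\sqrt{q(x)}-\sqrt{q(y)})$ and its $y$-derivatives up to order $m$ are bounded by $Ch(1+|x-y|)^{-d-1}$. Since $\sqrt q(\hat\rho-1)=\varepsilon\hat\xi$, Schur's test gives
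$$F\le C\varepsilon\|c\hat\xi\|+Ch\|\hat\rho-1\|_{-m}.$$
Absorb the last term and apply Lemma 1. ∎

We measure the distance from the Kalman filter by
$$\mathcal D=\mathbb M\sum_i\big\|g^i-\varepsilon q(X^i)^{-1/2}cs\,\delta_{X^i}\big\|^2,\qquad\mathcal R(f)=\mathbb M\big(\|f^{1/2}Qc\|_{\rm HS}^2+\|f^{1/2}P'\|_{\rm HS}^2\big).$$
Both are finite, and $\mathcal R$ is increasing in $f\ge0$. Put $\mathcal G_*=\min(\mathcal G,\mathcal D)$.

For any even multiplier $f$ on $\mathcal H_1$, definition (9) and $\hat{\mathbb E}e=0$ give
$$\varepsilon\sum_i\hat{\mathbb E}\big[q(X^i)^{-1/2}(fe)(X^i)\big]=\operatorname{tr}(fP).\tag{29}$$
Expanding the square in $\mathcal D$ and using (14), we find
$$\mathcal D=\mathcal G-2\mathbb M\operatorname{tr}(c^2sP)+[c^2s^2]+O(\alpha).\tag{30}$$

**Lemma 3 (Averaged Riccati equation).** Let $f$ be even, with $0\le f\le\theta$. Let each vector $w^i$ be a function of $X^i$ and the past observations, with $\varepsilon^2\mathbb M\sum_i|w^i|^2\le B^2$. Then
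$$\Big|\varepsilon\mathbb M\sum_iw^i\cdot(\nabla fe)(X^i)\Big|\le CB\sqrt{\mathcal G_*}.\tag{31}$$
Moreover,
$$\big|2\mathbb M\operatorname{tr}(\omega fQ)+\mathcal R(f)\big|\le C\,\mathrm{Pe}\big(\sqrt{\mathcal G_*}+\sqrt h\big)+C\alpha.\tag{32}$$

*Proof.* By (26), $f\le|c|/\sqrt{2\lambda}$. Conditioning on $X^i$ and the observations replaces $fe$ by $(f/c)g^i$. The functional $g\mapsto(\nabla(f/c)g)(x)$ has norm at most $C$ on $\mathcal H_1$. It annihilates $cs\,\delta_x$, because $kfs$ is odd. The Cauchy–Schwarz inequality now gives (31).

For scalar $w^i$, with $fe$ in place of $\nabla fe$, the corresponding bound is $CBh^{-1/2}$. Indeed, $\mathcal G\le C$ and $[\lambda^{-1}]\le[(k_1^2+h^2)^{-1}]\le C/h$.

Apply (5) to $\langle f^{1/2}\phi_j,\xi\rangle$, and sum over an orthonormal basis $(\phi_j)$ of $\mathcal H_1$. The total drift has long-run mean zero. In (12), write
$$-A+v^i\cdot D=-\lambda+v^i\cdot\nabla+\big(h^2-U-\tfrac12v^i\cdot b\big).$$
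By (29) and the two bounds just proved, the first term of (5) contributes $-2\mathbb M\operatorname{tr}(\lambda fP)$, up to the error in (32). By (14) and $h^2[f]\le Ch$, the second contributes $2[\lambda f]+O(\alpha)$. The third contributes
$$-\mathbb M\big(\|f^{1/2}Pc\|_{\rm HS}^2+\|f^{1/2}P'\|_{\rm HS}^2\big)=-[fc^2s^2]-2\mathbb M\operatorname{tr}(fc^2sQ)-\mathcal R(f).$$
The terms that do not involve $Q$ or $\mathcal R$ cancel by (6). This proves (32). ∎

Now set
$$a=\nabla\theta e,\qquad V^i=\varepsilon q(X^i)^{-1/2}a(X^i),\qquad\mathcal V=\mathbb M\sum_i|V^i|^2=\mathbb M\int|a|^2d\rho.$$
This quantity contains a third moment of the posterior. The extra measurement was introduced to control it.

**Lemma 4 (Third moments).** We have
$$\mathcal V\le\mathbb M\operatorname{tr}(\lambda\theta^2P)+C\sqrt{\beta\mathcal R(\theta)}+C\beta.$$

*Proof.* Let $R(x)=\hat{\mathbb E}|a(x)|^2$, and split $\rho=1+(\hat\rho-1)+\varepsilon q^{-1/2}e$. The first part gives
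$$\int R\,dx=\operatorname{tr}(|k|^2\theta^2P)\le\operatorname{tr}(\lambda\theta^2P).$$
In particular, $\mathbb M\int R\,dx\le C$.

For the second part, the function $R-[|k|^2\theta^2s]$ lies in $\mathcal H_2$. It is the diagonal of the kernel of $\sum_j(\partial_j\theta)Q(\partial_j\theta)^*$. By (26), $|k|\theta\le C\min(\theta^{1/2},|c|)$. So (1) bounds the $H^m$ norm of this function by $C\|\theta^{1/2}Qc\|_{\rm HS}$. Lemma 2 and (14) give
$$\Big|\mathbb M\int R(\hat\rho-1)dx\Big|\le C\sqrt{\beta\mathcal R(\theta)}+C\alpha.$$

For the third part, let $\Gamma(x)=\hat{\mathbb E}[|a(x)|^2\tilde H]$. Since $|a|^2\in\mathcal H_2$, inequality (1) gives
$$\varepsilon\hat{\mathbb E}\langle|a|^2,q^{-1/2}e\rangle=\frac\varepsilon\gamma\int\hat{\mathbb E}\big[|a(x)|^2e'(x)\big]dx\le\frac{C\varepsilon}\gamma\int\|\Gamma(x)\|dx.\tag{33}$$
By (5),
$$dR(x)=(F_1+F_2-F_3)dt+\langle\Gamma(x),dI\rangle,$$
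where $F_1,F_2,F_3$ are the three drift terms there, summed over the components of $a(x)$. In particular, $F_2,F_3\ge0$.

The kernel of $\nabla\theta$ and its first two derivatives have bounded $L^2$ norms. Also $\|\hat{\mathbb E}[a\mid X^i]\|\le C\|g^i\|$. Using (12) and the Cauchy–Schwarz inequality in $x$, we get
$$\mathbb M\int|F_1|dx\le C\varepsilon\mathbb M\sum_i\|g^i\|(1+|v^i|)\le C(1+\mathrm{Pe}),\qquad\mathbb M\int F_2\,dx\le C.$$
The total drift has long-run mean zero, so $\mathbb M\int F_3\,dx\le C(1+\mathrm{Pe})$ as well.

Now $0\le R\le CN^2$. Itô's formula for $(1+R)\log(1+R)$ therefore yields
$$\mathbb M\int\frac{\|\Gamma\|^2}{1+R}dx\le C(1+\mathrm{Pe})\log N.$$
By the Cauchy–Schwarz inequality, the long-run mean of (33) is at most
$$C\varepsilon\gamma^{-1}\sqrt{(1+\mathrm{Pe})\log N}=C\gamma^2\sqrt{1+\mathrm{Pe}}\le C\beta.\qquad∎$$

*Proof of Theorem 3.* Fix the observations and regard $V^i$ as a smooth function of the configuration. Integration by parts gives
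$$\mathcal B:=-\mathbb M\sum_iV^i\cdot T^i=\mathbb M\sum_i\big(\nabla_i\cdot V^i+V^i\cdot(S^i+b)\big).$$
The kernel of $\nabla\theta$ is odd, so robot $i$ contributes nothing to $a(X^i)$. Removing its contribution from $\nabla\cdot a$ gives
$$\nabla_i\cdot V^i=\varepsilon\big(q^{-1/2}(\nabla\cdot a-\tfrac12b\cdot a)\big)(X^i)+\varepsilon^2q(X^i)^{-1}[|k|^2\theta].$$
Use (14), (29), and (31) with $w^i=q^{-1/2}(S^i+b/2)$. By Lemma 1, we may take $B^2=C\beta$. Thus
$$[\lambda\theta]-\mathbb M\operatorname{tr}(\lambda\theta P)-C\sqrt{\beta\mathcal G_*}-C\alpha\le\mathcal B\le\sqrt{\mathcal V\mathcal I}.\tag{34}$$

Let $\mathcal S=\mathcal D+\mathcal R(\theta)$ and $\Xi=\sqrt{\beta\mathcal S}+\beta$. Since $2\mathcal I\ge4\mathcal B-2\mathcal V$, Lemma 4, (34) and (26) imply
$$2\mathcal I\ge2[c^2s]-\mathbb M\operatorname{tr}\big(c^2(1+s)P\big)-C\Xi.$$
On the other hand, Lemma 1 and (30) imply
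$$2\mathcal I\le\mathbb M\operatorname{tr}\big(c^2(1-2s)P\big)+[c^2s^2]-\mathcal D+C\alpha.$$
Comparing the two bounds, and then using (26) and (32), we obtain
$$\mathcal D\le\mathbb M\operatorname{tr}\big(c^2(2-s)Q\big)+C\Xi=2\mathbb M\operatorname{tr}(\omega\theta Q)+C\Xi\le-\mathcal R(\theta)+C\Xi.$$
So $\mathcal S\le C(\sqrt{\beta\mathcal S}+\beta)$. This gives the key estimate
$$\mathcal D+\mathcal R(\theta)\le C\beta.\tag{35}$$

Apply (32) again, now with $f=c^2/(2\omega)=\theta/(2-s)\le\theta$. By (35),
$$|\mathcal E'-E_0|\le|\mathbb M\operatorname{tr}(c^2Q)|+Ch\le C_1\beta.\tag{36}$$
Since $\mathcal E\ge\mathcal E'$, this is the lower bound in (24).

Lemmas 1 and 3 also hold with $\gamma=0$, in which case $\mathcal E'=\mathcal E$. For the same $f$, inequality (32) and $\mathcal R(f)\ge0$ give the upper bound in (24).

For (25), return to $\gamma>0$ and put $E=\mathcal E'+\alpha\le C$. By Lemma 1 and (26), each of $\mathcal I$, $\mathcal G$ and $\mathbb M\operatorname{tr}(\lambda\theta P)$ is at most $CE$. By Lemma 4 and (35), $\mathcal V\le C(1+\mathrm{Pe}^2)$. Hence (34) gives
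$$[\lambda\theta]\le C\sqrt{(1+\mathrm{Pe}^2)E}.$$
The left side equals $E_0/2+O(h)$, which proves (25). ∎

**Remark 4.** Suppose $\alpha\to0$. By (24), the optimal estimation error is asymptotically the same for all strategies with $\mathrm{Pe}\to0$. By Theorem 2, under its hypotheses, this fails at a sufficiently large fixed $\mathrm{Pe}$, and the order $\mathrm{Pe}^{-2}$ in (25) is attained.

### C. Optimality of the feedback interconnection

By (24), the gain from the dual effect is at most proportional to the effort spent on it. A finite normalized price is therefore enough to make it unprofitable.

**Theorem 4 (Critical price).** Assume (A). There is $\nu_c\in(0,\infty)$ with the following properties.

1. If $(r_N)$ is bounded and $\liminf nr_N>\nu_c$, then
$$J_N^*(r_N)-J_0(r_N)\to0.$$
If also $r_N$ converges, this cost is attained asymptotically, to any prescribed accuracy, by a design (16)–(17) with fixed parameters.

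2. If $0<\nu<\nu_c$, then
$$\liminf_{N\to\infty}J_N^*(\nu/n)<E_0=\lim_{N\to\infty}J_0(\nu/n).$$

3. For every $\nu\in(0,1]$,
$$C^{-1}\sqrt\nu\le\liminf_{N\to\infty}J_N^*(\nu/n)\le\limsup_{N\to\infty}J_N^*(\nu/n)\le C\sqrt\nu.$$

The number $\nu_c$ may depend on the sequence of systems, but it lies between two positive constants that depend only on $d$, $K$ and $p_*$.

*Proof.* The strategy $v=0$ has cost at most $C$. In lower bounds we may therefore assume $J_r\le C$, and then $\alpha\to0$ uniformly.

*Step 1: the lower bound when $rn\ge2C_1$.* Here $C_1$ is the constant in (36), and $r=r_N$ is bounded. The other constants in this step may depend on $\sup r_N$. Put $\bar r=r-C_1/n\in[r/2,r]$, and evaluate $\Pi,\omega_c,\Sigma$ at $\bar r$. Since $\mathcal T=\mathcal E'+\mathbb M\|c\hat\xi\|^2$, estimate (36) gives
$$J_r\ge E_0-C_1\alpha+\hat J,\qquad\hat J:=\mathbb M\Big(\|c\hat\xi\|^2+\bar r\sum_i|v^i(X^i)|^2\Big).\tag{37}$$

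Let $I^1$ be the first component of the innovation. Define
$$dz=-\omega_cz\,dt+cs\,dI^1,\qquad z_0=0,\qquad y=\Pi z.$$
For every strategy, $z$ is a spatially stationary Gaussian field whose mode variances increase to $\Sigma$. From (7) and $\lambda\ge h^2$,
$$\mathbb M\|y\|^2\le Cr^{3/2}/h,\qquad\mathbb M\|Dy\|^2\le[\lambda\Pi^2\Sigma]+Chr^{3/2},\qquad\mathbb M\big\||Dy|^2\big\|_m^2\le Cr^3.\tag{38}$$
The last bound holds because $Dy(x)$ and its derivatives are Gaussian, with variances at most $C[\lambda\Pi^2\Sigma]\le Cr^{3/2}$.

Apply Itô's formula to $\langle y,\hat\xi\rangle$, whose expectation is bounded in time. Using (4), (12), $A\sqrt q=0$ and $(\omega_c+\lambda)\Pi=c^2$, we find
$$\mathbb M\langle c^2z,\hat\xi\rangle=\mathbb M\operatorname{tr}(\Pi c^2sP)+\varepsilon\mathbb M\sum_i(q^{-1/2}v^i\cdot Dy)(X^i)+\mathbb M\langle(h^2-U)y,\hat\xi\rangle.$$
Lemma 2 gives $\mathbb M\|\hat\xi\|_{-m}^2\le C(n\,\mathrm{Pe}^2+1)\le C/r$. By (38), the last term is $O(h)$.

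Now use $\|c\hat\xi\|^2\ge2\langle c^2z,\hat\xi\rangle-\|cz\|^2$, and complete the square in each $v^i$. This gives
$$\hat J\ge2\mathbb M\operatorname{tr}(\Pi c^2sP)-[c^2\Sigma]-\bar r^{-1}\mathbb M\int|Dy|^2d\hat\rho-Ch.$$
By Lemma 2 and (38), replacing $\hat\rho$ by $1$ changes the right side by at most $C\sqrt{r\beta}$. By (26) and (7), $\Pi^2c^2s^2/\theta=2\lambda s\Pi^2\le2rc^2$. So (35) gives
$$|\mathbb M\operatorname{tr}(\Pi c^2sQ)|\le[\Pi^2c^2s^2/\theta]^{1/2}\,\mathcal R(\theta)^{1/2}\le C\sqrt{r\beta}.$$
Together with (7), (37) and (38), these bounds yield
$$J_r\ge E_0+[\Pi c^2s^2]-C\big(\alpha+\sqrt{r\beta}\big).$$

Here $r\beta\le r\alpha+J_r/n\to0$. The function $\Pi c^2s^2$ extends continuously to $h,\bar r\ge0$ and $|k|\le1$, so its Riemann sums converge uniformly for bounded $\bar r$. Since $r-\bar r\to0$,
$$J_N^*(r_N)\ge J_0(r_N)-o(1)\quad\text{whenever }nr_N\ge2C_1.\tag{39}$$

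*Step 2: the upper bound.* Suppose $r_N\to r_\infty$. For any $r'>r_\infty$, eventually $J_{r_N}\le J_{r'}$ for every strategy. Apply Theorem 1 at the price $r'$, and let $r'\downarrow r_\infty$. Passing to subsequences, we obtain
$$J_N^*(r_N)\le J_0(r_N)+o(1)\tag{40}$$
for every bounded sequence $(r_N)$.

*Step 3: small prices.* Theorem 2 with $\vartheta=\nu^{1/4}$ gives the upper bound in item 3. By (25), for $\nu\le1$,
$$J_{\nu/n}\ge\frac1{C(1+\mathrm{Pe}^2)}+\nu\,\mathrm{Pe}^2-o(1)\ge C^{-1}\sqrt\nu-o(1),$$
which is the lower bound.

*Step 4: the threshold.* Let $\nu_c$ be the infimum of those $\nu>0$ for which $J_N^*(\nu/n)\to E_0$. By (39) and (40), $\nu_c\le2C_1$. By item 3, $\nu_c\ge\min(1,E_0^2/C^2)$.

Monotonicity in the price and (40) show that convergence to $E_0$ holds for every $\nu>\nu_c$. For $\nu<\nu_c$ it fails, and (40) then gives item 2.

For item 1, pass to a subsequence on which $nr_N$ has a limit in $(\nu_c,\infty]$. If the limit is finite, use monotonicity. If it is infinite, use (39) and (40). The statement about the design follows from Step 2. ∎

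**Remark 5.** Above the critical price, nonlinear filtering and individually addressed commands give no asymptotic advantage over (16)–(17). Below it, any sequence of strategies that beats $E_0$ by a fixed margin must have $\mathrm{Pe}$ bounded away from zero, by (24). Since $\mathcal E\le J_r$, such strategies necessarily make the swarm easier to estimate.

## V. Conclusion

For a finite swarm on a torus with a band-limited density sensor, we bounded how much feedback can improve density estimation. Under (A), this gave a critical price of effort above which the separated design is asymptotically optimal, together with the order of the optimal cost at small prices.

Several questions remain open. We do not compute $\nu_c$ or prove that the optimal cost has a limit below it. The lower bounds need only $h\to0$ and $Nh^d\gg\log N$, whereas the separated design is analyzed under $Nh^{d+2}\to\infty$. Reflecting boundaries and confinement with a short transient are also left for future work.
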